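\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SW}{\operatorname{SW}}
\newcommand{\Opt}{\operatorname{OPT}}

\begin{document}

\title{Pirates in the Dark:\\[0.1cm] Tight Bicriteria Guarantees for Liquid Democracy with Private Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Liquid Democracy with Private Utilities}
\institute{}
\maketitle

\begin{abstract}
Noel, Suzuki and Vetta proved that $\epsilon$-Nash equilibria of the liquid democracy game have price of stability $\epsilon$ when all utilities are public. We determine what remains of this guarantee when each agent sees only her own utilities. Over all common priors, possibly correlated, the price of stability of interim $\epsilon$-Bayes--Nash equilibria is exactly
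$$\sup_{k\in\{1,2,\dots\}}\ \Big(\frac{k+1}{2k}\,\epsilon-\frac{(k+1)(k+2)}{6k^2}\,\epsilon^2\Big).$$
This equals $\epsilon(1-\epsilon)$ for $\epsilon\le\frac12$, and then rises to $\frac13$ along infinitely many parabolic arcs. For $\epsilon\le \frac12$ the bound is asymptotically tight even for independent priors, and even if each of the $n$ agents may broadcast $\log_2 n-\omega(1)$ bits. Among rules that use neither a prior nor communication, the narcissistic-avaricious algorithm is asymptotically optimal in both rationality and welfare.
\end{abstract}

\section{Introduction}

In liquid democracy a voter may cast her own ballot or hand it to a proxy, who may hand it on again. The system works well when the people whom others trust actually vote. But those people may prefer to delegate, and so an equilibrium can waste almost all of the available welfare.

Noel, Suzuki and Vetta~\cite{NSV21} found a remedy. Take the set $D^*$ of agents who vote in an optimal solution, and ask each of them to vote with probability at least $\epsilon$. This costs nobody more than an $\epsilon$ fraction of her best payoff, and it secures an $\epsilon$ fraction of the optimal welfare. However, membership of $D^*$ depends on the utilities of other people. A voter knows whom she trusts, but she may have no idea who trusts her.

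For agents who cannot find $D^*$, the same authors proposed \emph{narcissism}: everybody behaves as though she belongs to $D^*$. The resulting guarantees are weaker, and they asked for an efficient method that closes the gap. We study how much of the gap can be closed by agents who have unlimited computing power but do not know each other's utilities. That is, we study the \emph{price of stability of liquid democracy with private utilities}.

\subsection{Background}

Delegation games were studied by Bloembergen et al.~\cite{BGL19} and Escoffier et al.~\cite{EGP19}, and more recently by Brill et al.~\cite{BCG26}. Dhillon et al.~\cite{DKR23} allow private types, in a model concerned with learning an unknown state of the world.

Our game is that of~\cite{NSV21}, which is the closest earlier work. Two of its results are our benchmarks. First, with public utilities, the price of stability of $\epsilon$-Nash equilibria is $\epsilon$. Second, in the \emph{narcissistic-avaricious algorithm} each agent votes with probability $p$ and otherwise delegates to her favourite agent. Both of its guarantees are best at $p=\frac12$, where it gives a $\frac34$-Nash equilibrium with a quarter of the optimal welfare. We know of no earlier impossibility results for this game that arise from limited information. For bimatrix games, approximate equilibria with little or no communication were studied by Goldberg and Pastink~\cite{GP14}.

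Our tools have their origins in combinatorics. The constants $\frac14$ and $\frac13$, and the idea of comparing the random ranks of consecutive elements, occur in the work of Trotter and Winkler~\cite{TW98} on shift pairs. Extremal questions on the entry sum of the square of a matrix go back to Schwarz~\cite{Sch64} and Aharoni~\cite{Aha80}. We reduce the inequality of this kind that we need to Bollob\'as's inequality between edges and triangles~\cite{Bol76}. Finally, our tight example uses a weighted acyclic digraph with no large directed cut; see Alon et al.~\cite{ABG07} for such digraphs, and Drucker~\cite{Dru13} for the dyadic averaging argument that we apply to ours.

\subsection{Contributions}

In Section~\ref{sec:model} we define the game with private utilities. The utilities are drawn from a commonly known prior, and $\Opt$ is the expected optimal welfare. In an $\epsilon$-Bayes--Nash equilibrium each agent, after seeing her own utilities, expects at least $1-\epsilon$ times her best response payoff. For integers $k\ge 1$ put
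$$\Phi_k(\epsilon)=\frac{k+1}{2k}\,\epsilon-\frac{(k+1)(k+2)}{6k^2}\,\epsilon^2,
\qquad\text{and let}\qquad \Phi(\epsilon)=\sup_{k\ge1}\Phi_k(\epsilon).$$
Our main result, proved in Section~\ref{sec:pos}, is that the price of stability is $\Phi(\epsilon)$.

\begin{thm}\label{thm:exist}
For every $\epsilon\in[0,1]$ and every prior, there is an $\epsilon$-Bayes--Nash equilibrium with welfare at least $\Phi(\epsilon)\cdot\Opt$.
\end{thm}

\begin{thm}\label{thm:tight}
For every $\epsilon\in[0,1]$ and $\gamma>0$, there is a (correlated) prior under which every $\epsilon$-Bayes--Nash equilibrium has welfare at most $(\Phi(\epsilon)+\gamma)\cdot\Opt$.
\end{thm}

For $\epsilon>0$, the quantity $\Phi_k(\epsilon)$ is a concave quadratic in $1/k$ with its peak at $\frac{3(1-\epsilon)}{4\epsilon}$. Hence $\Phi=\Phi_k$ on $[\epsilon_{k-1},\epsilon_k]$, where $\epsilon_k=\frac{3k(k+1)}{(3k+1)(k+2)}$, and $\Phi(1)=\frac13$. The first pieces are as follows.
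$$\renewcommand{\arraystretch}{1.4}\setlength{\arraycolsep}{7pt}
\begin{array}{c|cccc}
\epsilon & [0,\frac12] & [\frac12,\frac9{14}] & [\frac9{14},\frac{18}{25}] & [\frac{18}{25},\frac{10}{13}]\\ \hline
\Phi(\epsilon) & \epsilon-\epsilon^2 & \frac34\epsilon-\frac12\epsilon^2 & \frac23\epsilon-\frac{10}{27}\epsilon^2 & \frac58\epsilon-\frac5{16}\epsilon^2
\end{array}$$
The $k$th piece is achieved by a hierarchy with $k$ ranks, in which an agent is narcissistic unless her favourite outranks her. Thus universal narcissism has the best worst-case guarantee precisely when $\epsilon\le\frac12$.

\begin{cor}
With private utilities, the price of stability of $\frac12$-Bayes--Nash equilibria is $\frac14$. Even with no incentive constraints, the best welfare guarantee valid for all priors is $\frac13\cdot\Opt$.
\end{cor}

In Section~\ref{sec:ext} we vary the information available. First, for every $\epsilon>0$, the guarantee $\epsilon$ remains out of reach with independent utilities and a substantial amount of honest communication.

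\begin{thm}\label{thm:talk}
For every $\epsilon\in[0,1]$ and $\gamma>0$ there is a constant $C$ such that, for every $n\ge 2^C$, some independent prior on $n$ agents has the following property. After any deterministic protocol in which each agent broadcasts at most $\log_2n-C$ bits, every $\epsilon$-Bayes--Nash equilibrium has welfare at most
$$\big(\max\{\epsilon(1-\epsilon),\tfrac{\epsilon}{2}\}+\gamma\big)\cdot\Opt .$$
\end{thm}

So, for $\epsilon\le\frac12$, communication is of no use in the worst case until an agent can almost afford to name another agent. The order $\log n$ is correct: if utilities have $O(\log n)$ bits, then $O(\log n)$ bits per agent recover the guarantee $\epsilon$ up to any fixed error (Proposition~\ref{prop:names}).

Second, we take away the prior. A \emph{prior-free rule} for $n$ agents gives each agent a mixed action that depends only on her name and her own utilities. The narcissistic-avaricious algorithm is such a rule, and neither of its guarantees can be improved, even by giving up the other.

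\begin{thm}\label{thm:free}
(a) For every $\epsilon<\frac34$ and all sufficiently large $n$, every prior-free rule fails to give an $\epsilon$-Nash equilibrium on some instance with $0/1$ utilities.\\
(b) For every $\gamma>0$ and $n\ge2$, every prior-free rule has welfare less than $(\frac14+\gamma)\cdot\Opt$ on some instance.
\end{thm}

In contrast, once each agent announces one name, a polynomial time algorithm passes the barrier of $\frac34$ (Proposition~\ref{prop:beat}).

\section{A Model of Liquid Democracy with Private Utilities}\label{sec:model}

\subsection{The Liquid Democracy Game}

There is a finite set $V$ of agents. Each agent chooses an \emph{action}: she votes, abstains, or delegates to any other agent. Following delegations from agent $i$ gives her \emph{delegation path}. If the path ends at an agent $j$ who votes, then $j=g(i)$ is the \emph{guru} of $i$, and $i$ receives utility $u_{ij}\in[0,1]$. In particular, an agent who votes receives $u_{ii}$. If the path ends at an abstainer or enters a cycle, then $i$ receives zero. Welfare is the sum of the utilities, and $\Opt(u)$ is the largest welfare attainable with the utility matrix $u$.

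The \emph{type} of agent $i$ is the row $u_i=(u_{ij})_{j\in V}$. Write $M_i=\max_ju_{ij}$. The \emph{favourite} $f(i)$ of agent $i$ is the first agent attaining this maximum. Clearly $\Opt(u)\le\sum_iM_i$.

\subsection{Approximate Bayes--Nash Equilibria}

A \emph{prior} is a finitely supported distribution over utility matrices. It is \emph{independent} if the rows are independent. Everybody knows the prior, but agent $i$ observes only $u_i$. Her strategy gives a mixed action $\x_i(u_i)$ for each type of positive probability. Given their types, the agents randomize independently.

Fix a strategy profile $\x$. Let $U_i(\y\mid u_i)$ be the expected utility of agent $i$, conditional on her type, when she plays the mixed action $\y$ and the others follow $\x$. Let $U_i^*(u_i)=\max_{\y}U_i(\y\mid u_i)$. Then $\x$ is an (interim) \emph{$\epsilon$-Bayes--Nash equilibrium} if
$$U_i(\x_i(u_i)\mid u_i)\ \ge\ (1-\epsilon)\cdot U_i^*(u_i)\qquad\text{for every agent $i$ and type $u_i$.}$$
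When the prior is a single matrix, this is the \emph{$\epsilon$-Nash equilibrium} of~\cite{NSV21}.

Let $\SW(\x)$ be the expected welfare and let $\Opt=\E[\Opt(u)]$. The \emph{price of stability} is the infimum, over priors with $\Opt>0$, of the best ratio $\SW(\x)/\Opt$ of an $\epsilon$-Bayes--Nash equilibrium.

Our hard priors borrow a device from the tight example of~\cite{NSV21}. We say that agent $0$ is a \emph{Queen} of value $\delta>0$ if, with probability one, $u_{i0}=\delta$ for all $i$, and $u_{0i}=u_{ii}=0$ for all $i\neq0$.

\begin{lem}\label{lem:queen}
If there is a Queen then, in any $\epsilon$-Bayes--Nash equilibrium, every type of every other agent votes with probability at most $\epsilon$.
\end{lem}
\begin{proof}
We may assume $\epsilon<1$. The Queen receives $\delta$ if she votes and zero otherwise, so she votes with probability at least $1-\epsilon>0$. Any other agent can delegate to her, so $U_i^*(u_i)>0$. A type that votes with probability $x$ has expected utility at most $(1-x)U_i^*(u_i)$, because $u_{ii}=0$. Hence $x\le\epsilon$. \qed
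\end{proof}

\section{The Price of Stability of Approximate Bayes--Nash Equilibria}\label{sec:pos}

We first build equilibria from hierarchies. We then show that hierarchies solve a matrix optimization problem, and construct a prior that forces the agents to face that problem.

\subsection{A Stable Solution}

The restricted fixed point of~\cite{NSV21} carries over to private utilities.

\begin{lem}\label{lem:stable}
Give each type $u_i$ a quota $\theta_i=\theta_i(u_i)\in[0,\epsilon]$. There is an $\epsilon$-Bayes--Nash equilibrium in which each type votes with probability at least $\theta_i$ and has expected utility $\theta_iu_{ii}+(1-\theta_i)U^*_i(u_i)$.
\end{lem}
\begin{proof}
Form a finite game with one player for each type of each agent. A player chooses an action, but with probability $\theta_i$ her choice is replaced by voting. Her payoff is her conditional expected utility. Take a mixed Nash equilibrium of this game~\cite{Nas51}, and let $\x$ describe the actions after replacement. Choosing $\y$ pays $\theta_iu_{ii}+(1-\theta_i)U_i(\y\mid u_i)$, and the equilibrium payoff is the maximum of this over $\y$. That maximum is at least $(1-\epsilon)U_i^*(u_i)$. \qed
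\end{proof}

\subsection{Bicriteria Guarantees from a Hierarchy}

\begin{proof}[of Theorem~\ref{thm:exist}]
Fix $k$. Given a ranking $r:V\to\{1,\dots,k\}$, define quotas by
$$\theta_i=\begin{cases}\epsilon&\text{if } r(f(i))\le r(i),\\ 0&\text{otherwise.}\end{cases}$$
Since $f(i)$ depends only on $u_i$, Lemma~\ref{lem:stable} gives an equilibrium $\x^r$.

A type with $f(i)=i$ has expected utility $M_i$. A type with $f(i)=j\ne i$ could delegate to $j$, so $U_i^*(u_i)\ge M_i\,\E[\theta_j\mid u_i]$. Therefore
$$\SW(\x^r)\ \ge\ \E\Big[\sum_i c_iM_i\Big],\qquad\text{where}\quad
c_i=\begin{cases}1&\text{if }f(i)=i,\\ (1-\theta_i)\,\theta_{f(i)}&\text{otherwise.}\end{cases}$$
Now choose the ranks uniformly and independently. We claim that $\E_r[c_i]\ge\Phi_k(\epsilon)$ for every fixed matrix $u$ and agent $i$. This is clear if $f(i)=i$. Otherwise, let $j=f(i)$ and $l=f(j)$. There are three cases.

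If $l\notin\{i,j\}$, then
$$\E_r[c_i]=\epsilon\,\Prob\big(r(l)\le r(j)\big)-\epsilon^2\,\Prob\big(r(l)\le r(j)\le r(i)\big)=\Phi_k(\epsilon).$$
If $l=i$, the first probability is unchanged and the second becomes $\frac1k$. This is at most $\frac{(k+1)(k+2)}{6k^2}$, because $(k-1)(k-2)\ge0$. If $l=j$, then $\theta_j$ always takes its largest value $\epsilon$, so $\E_r[c_i]$ is at least as large as in the first case.

Thus some ranking satisfies $\SW(\x^r)\ge\Phi_k(\epsilon)\,\E[\sum_iM_i]\ge\Phi_k(\epsilon)\cdot\Opt$. Only finitely many systems of quotas arise as $k$ and $r$ vary, and we may use one equilibrium for each. The best of these has welfare at least $\Phi(\epsilon)\cdot\Opt$. \qed
\end{proof}

\subsection{An Extremal Inequality}

Suppose that agent $a$ votes with probability $x_{ab}$ when she trusts $b$. If $a$ trusts $b$ and $b$ trusts $c$, then $b$ is the guru of $a$ with probability at most $(1-x_{ab})x_{bc}$. The next lemma bounds the average of this quantity.

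\begin{lem}\label{lem:matrix}
Every matrix $x\in[0,\epsilon]^{n\times n}$ satisfies
$$\frac1{n^3}\sum_{a,b,c}(1-x_{ab})\,x_{bc}\ \le\ \Phi(\epsilon)+\frac1n .$$
\end{lem}
\begin{proof}
We may assume $\epsilon>0$. Substitute $x_{ab}=\epsilon(1-z_{ab})$ and $\lambda=2-1/\epsilon\le1$. The left-hand side becomes $\epsilon(1-\epsilon)+\epsilon^2F(z)$, where
$$F(z)=\frac{\lambda}{n^2}\sum_{a,b}z_{ab}-\frac1{n^3}\sum_{a,b,c}z_{ab}z_{bc}.$$
If $\lambda\le0$ then $F(z)\le0$ and we are done, so assume $\lambda>0$. Expanding shows that
$$\Phi_k(\epsilon)=\epsilon(1-\epsilon)+\epsilon^2\beta_k,\qquad\text{where}\quad \beta_k=\frac{\lambda}{k^2}\binom k2-\frac1{k^3}\binom k3 .$$
It therefore suffices to prove that $F(z)\le\sup_k\beta_k+\frac1n$.

Among the maximizers of $F$ on $[0,1]^{n\times n}$, choose $z$ with the smallest entry sum. Put $I(a)=\frac1n\sum_cz_{ca}$ and $O(a)=\frac1n\sum_cz_{ac}$. The derivative of $F$ with respect to $z_{ab}$ is $(\lambda-I(a)-O(b))/n^2$. Hence, for all $a$ and $b$,
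\begin{equation}\label{eq:kkt}
z_{ab}>0\ \Rightarrow\ I(a)+O(b)\le\lambda,\qquad\quad I(a)+O(b)<\lambda\ \Rightarrow\ z_{ab}=1 .
\end{equation}
When $a\neq b$, the function $F$ is affine in $z_{ab}$. In that case, by the choice of $z$, a positive entry $z_{ab}$ has $I(a)+O(b)<\lambda$ and so equals $1$.

We claim that no two distinct indices have $z_{ab}=z_{ba}=1$. Otherwise, adding the two strict inequalities shows that one of the indices, say $a$, satisfies $I(a)+O(a)<\lambda$. Take any index $c$. If $I(c)\le I(a)$, then $z_{ca}=1$ by~\eqref{eq:kkt}. If $I(c)>I(a)$, then~\eqref{eq:kkt} shows that $z_{cd}>0$ implies $z_{ad}=1$. So $O(c)\le O(a)$, and~\eqref{eq:kkt} gives $z_{ac}=1$. Summing over $c$ yields $I(a)+O(a)\ge1\ge\lambda$, a contradiction.

Thus the off-diagonal entries of $z$ describe an orientation of a simple graph $G$. Every orientation of a triangle contains a directed path with two arcs. Also, the diagonal contributes at most $\frac1n$ to the first term of $F$. Consequently $F(z)\le P(\frac1n,\dots,\frac1n)+\frac1n$, where
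$$P(\mu)=\lambda\sum_{\text{edges }\{a,b\}}\mu_a\mu_b-\sum_{\text{triangles }\{a,b,c\}}\mu_a\mu_b\mu_c .$$

It remains to show that $P(\mu)\le\sup_k\beta_k$ for every probability vector $\mu$. This is a weighted form of Bollob\'as's inequality~\cite{Bol76}, and we include the standard symmetrization proof. Take a maximizer $\mu$ with the smallest support, and let $a\ne b$ lie in the support. With the other coordinates fixed,
$$P=\kappa_0+\kappa_1\mu_a+\kappa_2\mu_b+\kappa_3\mu_a\mu_b .$$
If $\kappa_3\le0$, then $P$ is convex along the segment on which $\mu_a+\mu_b$ is constant, so an endpoint is a maximizer with smaller support. Hence $\kappa_3>0$, and in particular $a$ and $b$ are adjacent. So the support is a clique. This gives $\kappa_1=\kappa_2$, and maximality forces $\mu_a=\mu_b$. Therefore $\mu$ is uniform on a clique of some size $k$, and $P(\mu)=\beta_k$. \qed
\end{proof}

\subsection{A Tight Example}

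We want the welfare to be determined by the first agent in the chain $a\to b\to c$. So $a$ must have far more at stake than $b$. But an agent sees her own stake, and she might use it to guess her position in the chain. We prevent this by drawing the stakes from many scales.

A \emph{level} is an integer in $\{0,\dots,2^T-1\}$, written as a string of $T$ bits with the most significant bit first. Generate a pair of levels $(h,h')$ as follows. Choose $t\in\{1,\dots,T\}$ uniformly, and then a uniform string $w$ of $t-1$ bits. Let $h$ be uniform among the levels with prefix $w1$. Independently, let $h'$ be uniform among the levels with prefix $w0$. Note that $h>h'$.

\begin{lem}\label{lem:levels}
Let $x^h\in[0,\epsilon]^{n\times n}$ be a matrix for each level $h$. Then
$$\E_{h,h'}\Big[\frac1{n^3}\sum_{a,b,c}(1-x^h_{ab})\,x^{h'}_{bc}\Big]\ \le\ \Phi(\epsilon)+\frac1n+\frac1{\sqrt T}.$$
\end{lem}
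\begin{proof}
For a string $w$, let $x^w$ be the average of $x^h$ over the levels with prefix $w$. Conditional on $w$, the expectation equals
$$\frac1{n^3}\sum_{a,b,c}(1-x^{w1}_{ab})\,x^{w0}_{bc}\ \le\ \Phi(\epsilon)+\frac1n+\frac1{n^2}\sum_{a,b}\big|x^{w1}_{ab}-x^{w0}_{ab}\big|,$$
where we applied Lemma~\ref{lem:matrix} to $x^{w0}$.

Fix $a$ and $b$, and reveal a uniform level one bit at a time. The values $x^w_{ab}$ form a martingale in $[0,1]$ with increments $\pm\frac12(x^{w1}_{ab}-x^{w0}_{ab})$. The variances of the $T$ increments sum to at most $\frac14$. Hence, for our random $t$ and $w$, we have $\E[(x^{w1}_{ab}-x^{w0}_{ab})^2]\le\frac1T$. The Cauchy--Schwarz inequality completes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:tight}]
Choose $n\ge3$, $T$ and $\eta\in(0,1)$ with $\frac4n+\frac1{\sqrt T}+2\eta\le\gamma$. Give level $h$ the stake $s_h=\eta^{2^T-1-h}$. The agents are $1,\dots,n$ and a Queen of value $\delta=\eta s_0/(n+1)$.

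A \emph{state} consists of distinct $a,b,c\in\{1,\dots,n\}$ and levels $h>h'$. In this state
$$u_{ab}=s_h,\qquad u_{bc}=s_{h'},\qquad u_{i0}=\delta\ \text{ for all } i,$$
and all other utilities are zero. Let $\nu$ be the distribution on states in which $(a,b,c)$ is uniform and $(h,h')$ is generated independently as above. The prior gives each state $\omega$ probability $Z\nu(\omega)/s_h$, where $Z$ is a normalizing constant.

In any state, agent $a$ may delegate to $b$ while $b$ votes. So $\Opt\ge\E[s_h]=Z$.

Now take an $\epsilon$-Bayes--Nash equilibrium $\x$. An agent $i$ who has stake $s_h$ in agent $j$ has the same type whether she is first or second in the chain. Let $x^h_{ij}$ be the probability that this type votes, and set $x^h_{ii}=0$. By Lemma~\ref{lem:queen}, all these numbers lie in $[0,\epsilon]$.

In state $(a,b,c,h,h')$, agent $a$ obtains $s_h$ only if $b$ votes and $a$ does not. All other contributions to the welfare total at most $s_{h'}+(n+1)\delta\le2\eta s_h$. Hence
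$$\SW(\x)\ \le\ Z\cdot\E_\nu\big[(1-x^h_{ab})\,x^{h'}_{bc}+2\eta\big].$$
Averaging over all triples instead of distinct triples changes the expectation by at most $\frac3n$. So Lemma~\ref{lem:levels} gives
$$\SW(\x)\ \le\ Z\Big(\Phi(\epsilon)+\frac4n+\frac1{\sqrt T}+2\eta\Big)\ \le\ (\Phi(\epsilon)+\gamma)\cdot\Opt,$$
as required. \qed
\end{proof}

\section{Extensions and Communication Complexity}\label{sec:ext}

\subsection{Independent Priors and Broadcasts}

Suppose the agents may talk before they act. In a \emph{protocol} they write bits on a public board, one bit at a time. The contents of the board determine who writes next and when to stop. Each bit is a function of the board and of the writer's type. The protocol may depend on the prior, and we grant that the agents follow it honestly.

The final contents of the board form the \emph{transcript} $\tau$. An equilibrium after the protocol consists of an $\epsilon$-Bayes--Nash equilibrium, for each $\tau$, of the prior conditioned on $\tau$. Its welfare is averaged over $\tau$.

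In the next example, a short transcript cannot tell an agent whether anybody trusts her.

\begin{proof}[of Theorem~\ref{thm:talk}]
Let $\psi=\max\{\epsilon(1-\epsilon),\frac\epsilon2\}$. We will use the inequality
\begin{equation}\label{eq:corner}
(1-x)\,p\ \le\ \psi+\tfrac12(p-x)\qquad\text{for all }x,p\in[0,\epsilon].
\end{equation}
It holds at the four corners of the square, and both sides are affine in each variable, so it holds throughout.

Choose an integer $H\ge2$ with $\frac3{H-1}\le\gamma$, and choose $C$ with $2^C\ge8H^{H+2}$. Put $m=\lfloor(n-1)/(2H^H)\rfloor\ge n/(8H^H)$. If each agent writes at most $B\le\log_2n-C$ bits, then $2^B/m\le1/H^2$.

There is a Queen of value $\frac1n$. Among the other agents, choose disjoint layers $V_0,\dots,V_H$, where $V_h$ has size $n_h=mH^{H-h}$. For $h\ge1$, each agent $i\in V_h$ independently draws a uniform agent $f(i)\in V_{h-1}$ and has $u_{i,f(i)}=1/n_h$. All remaining utilities are zero.

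At most a $\frac1H$ fraction of each layer is drawn by somebody. Let these agents vote, and let every other agent $i\in V_1\cup\dots\cup V_H$ delegate to $f(i)$. This shows that $\Opt\ge H-1$.

Now fix a protocol and an equilibrium after it. The type profiles that produce a given transcript form a product set. So, conditional on $\tau$, the types remain independent, and $f(i)$ is uniform on some set $A_i(\tau)$. For an agent $i$ other than the Queen, let $X_i$ be her probability of voting, as a function of her type and $\tau$. Let $p_i=\E[X_i\mid\tau]$. Both lie in $[0,\epsilon]$ by Lemma~\ref{lem:queen}. For $i\in V_1\cup\dots\cup V_H$, conditional independence and~\eqref{eq:corner} give
\begin{equation}\label{eq:agent}
\Prob\big(g(i)=f(i)\big)\ \le\ \E\big[(1-X_i)\,p_{f(i)}\big]\ \le\ \psi+\tfrac12\big(\E[p_{f(i)}]-\E[X_i]\big).
\end{equation}
Let $\bar x_h$ be the average of $\E[X_i]$ over $V_h$. We claim that, for $h\ge 1$,
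\begin{equation}\label{eq:blind}
\frac1{n_h}\sum_{i\in V_h}\E[p_{f(i)}]\ \le\ \bar x_{h-1}+\frac1H .
\end{equation}

To prove this, write $N=n_{h-1}$. For $i\in V_h$ and $j\in V_{h-1}$, put $\pi_{ij}=\Prob(f(i)=j\mid\tau)$ and $\pi_j=\frac1{n_h}\sum_i\pi_{ij}$. The left-hand side of~\eqref{eq:blind} equals
$$\E\Big[\sum_j\pi_jp_j\Big]\ \le\ \bar x_{h-1}+\E\Big[\sum_j\big|\pi_j-\tfrac1N\big|\Big].$$
Fix the types of all agents except $i$. As $f(i)$ varies, at most $2^B$ transcripts arise, and each such $\tau$ arises for exactly $|A_i(\tau)|$ values of $f(i)$. Hence
$$\E\Big[\sum_j\pi_{ij}^2\Big]=\E\Big[\frac1{|A_i(\tau)|}\Big]\le\frac{2^B}N .$$
Moreover $\E[\pi_{ij}]=\frac1N$. For $i\neq i'$, conditional independence gives $\E[\pi_{ij}\pi_{i'j}]=\Prob(f(i)=f(i')=j)=\frac1{N^2}$, so $\pi_{ij}$ and $\pi_{i'j}$ are uncorrelated. It follows that $\sum_j\operatorname{Var}(\pi_j)\le2^B/(n_hN)$. By Cauchy--Schwarz,
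$$\E\Big[\sum_j\big|\pi_j-\tfrac1N\big|\Big]\ \le\ \sqrt{2^B/n_h}\ \le\ \frac1H,$$
which proves~\eqref{eq:blind}.

Utilities for the Queen contribute at most $1$ to the welfare. By~\eqref{eq:agent} and~\eqref{eq:blind}, the welfare is therefore at most
$$1+\sum_{h=1}^H\Big(\psi+\frac{\bar x_{h-1}-\bar x_h}2+\frac1{2H}\Big)\ \le\ H\psi+2\ \le\ (\psi+\gamma)(H-1).$$
Since $\Opt\ge H-1$, the theorem follows. \qed
\end{proof}

Conversely, a constant number of names per agent is almost as good as complete information.

\begin{prop}\label{prop:names}
For every $\gamma>0$ there is a $K$ with the following property. Suppose each agent $i$ announces $u_{ii}$, together with the $K$ other agents she values most and her utilities for them. Then, for every prior and every $\epsilon\in[0,1]$, some $\epsilon$-Bayes--Nash equilibrium after this protocol has welfare at least $(1-\gamma)\,\epsilon\cdot\Opt$.
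\end{prop}
\begin{proof}
If there are fewer than $K$ other agents, all are announced. Let $\tilde u$ be $u$ with the unannounced entries replaced by zero. For $D\subseteq V$ put
$$\operatorname{val}(D)=\sum_{i\in D}u_{ii}+\sum_{i\notin D}\max_{j\in D}\tilde u_{ij},$$
where an empty maximum is zero.

Let $D^*$ be the set of gurus in an optimal solution for $u$, and let $R$ contain each agent independently with probability $\eta$. Consider $D^*\cup R$. Each agent of $D^*$ contributes her utility in the optimal solution. Any other agent contributes at least that utility if she lies outside $R$ and $R$ meets her list. Indeed, if she has a guru, then either that guru is on her list or everybody on her list is at least as good. When her guru is listed, it is enough that she lies outside $R$. Thus
$$\max_D\operatorname{val}(D)\ \ge\ (1-\eta)\big(1-(1-\eta)^K\big)\Opt(u)\ \ge\ (1-\gamma)\Opt(u)$$
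for suitable $\eta$ and $K$.

A maximizing set $D$ can be read off the transcript. Apply Lemma~\ref{lem:stable} with quota $\epsilon$ on $D$ and quota zero elsewhere. Then each $i\in D$ expects at least $u_{ii}$, and each $i\notin D$ expects at least $\epsilon\max_{j\in D}\tilde u_{ij}$. \qed
\end{proof}

\subsection{Prior-Free Rules}

We now prove Theorem~\ref{thm:free}. The idea for part (a) is as follows. Suppose a typical agent votes with probability $p$, and passes her vote to someone she trusts with probability $q$. An agent who trusts many people then earns about $pq$. But, unknown to her, some of those people may form a long chain, and delegating to its head would earn about $p/(1-q)$. The ratio is $q(1-q)\le\frac14$. The proof must also handle rules that treat agents differently, abstain, or route votes through untrusted intermediaries.

\begin{proof}[of Theorem~\ref{thm:free}]
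(a) Let $V=\{1,\dots,n\}$ and $\rho=1-\epsilon>\frac14$. Suppose a rule gives an $\epsilon$-Nash equilibrium on every $0/1$ instance. Choose an integer $J$ such that $\eta=1/J$ satisfies $192\eta<\rho-\frac14$. Choose $\ell$ with $(31/32)^\ell\le\eta$. Let $\mathcal K$ be the set of sizes $(J\ell)^t$, for $0\le t\le(J+1)^2$. Let $R$ be a large constant depending on $J$ and $\ell$, and put $\sigma=n^{-1/3}$. Constants hidden by $O(\cdot)$ do not depend on $n$ or on the rule.

For a nonempty set $S$ with $i\notin S$, let $(i,S)$ be the type of agent $i$ that has utility one for the members of $S$ and zero otherwise. Let $(i,\emptyset)$ be the \emph{loner}, whose only nonzero utility is $u_{ii}=1$. A loner must vote with probability at least $\rho$.

\smallskip\noindent\emph{Step 1: Isolating a set of agents.}
Give $i$ the type $(i,S)$ and make everybody else a loner. Say that $(i,S)$ \emph{reaches} $w$ if $w$ lies on the delegation path of $i$ with probability more than $\sigma$. The expected number of agents on this path is at most $1+1/\rho<5$. So each type reaches at most $5/\sigma$ agents. For large $n$ there is a set $W$ of $R$ agents such that:
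\begin{itemize}
\item[(i)] no type $(i,S)$ with $S\cup\{i\}\subseteq W$ reaches an agent of $W\setminus(S\cup\{i\})$;
\item[(ii)] no loner $(v,\emptyset)$ with $v\in V$ reaches two agents of $W$.
\end{itemize}
Indeed, sample $R$ agents without replacement. There are $O(1)$ ways to place $i$, $S$ and a further agent in the sample, so (i) fails with probability $O(\frac1{\sigma n})$. Condition (ii) forbids at most $25n/\sigma^2$ pairs, so it fails with probability $O(\frac1{\sigma^2n})$. Both bounds tend to zero.

From now on, all agents outside $W$ are loners, and each $i\in W$ has a type $(i,S)$ with $S\subseteq W$. The \emph{leg} of $i$ is her delegation path up to the first agent of $W\setminus\{i\}$, if there is one. We say that the leg \emph{arrives} at that agent. It \emph{succeeds} if it arrives in $S$, and it \emph{strays} if it arrives elsewhere in $W$. The leg is determined by the actions of $i$ and of the agents outside $W$, so its distribution depends only on the type of $i$. By (i), the probability that any leg strays is $O(\sigma)$.

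\smallskip\noindent\emph{Step 2: Making the agents alike.}
Consider the sets $\{i\}\cup S\subseteq W$ with $i<\min S$ and $|S|\in\mathcal K$. Colour each by two numbers, both rounded down to multiples of $\eta$: the probability that $(i,S)$ votes, and the probability that its leg succeeds. There are at most $(J+1)^2$ colours.

Apply Ramsey's theorem for uniform hypergraphs once for each size. If $R$ is large enough, we obtain $W'\subseteq W$ with $|W'|=2\max\mathcal K+1$ on which the colour depends only on $|S|$. Two sizes $K<K'$ in $\mathcal K$ then have the same colour $(p,q)$. Note that $p+q\le1$, and that $J\ell K$ divides $K'$.

\smallskip\noindent\emph{Step 3: Two instances.}
Let $o$ be the first agent of $W'$, let $S$ be the next $K'$ agents, and let $Y$ be the last $K$ agents. Agent $o$ has type $(o,S)$. Split $S$ into $J$ blocks of equal size. The leg of $o$ arrives in some block $Q$ with probability at most $\eta$. Each $j\in S\setminus Q$ is a \emph{decoy}, of type $(j,Y)$. In the first instance, all remaining agents are loners.

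The second instance differs only inside $Q$. Choose consecutive sets $L_1,\dots,L_\ell\subseteq Q$ of size $K$, in increasing order, and put $L_{\ell+1}=Y$. For $t\le\ell$, give each $j\in L_t$ the type $(j,L_{t+1})$.

Consider either instance and suppose that no leg strays. A vote that passes beyond a decoy can meet $W$ again only in $Y$, and it goes no further in $W$ from there. So $o$ has a guru in $S$ only if her leg arrives in $Q$ or arrives at a decoy who votes. Her leg is independent of the actions of the decoys. Hence, for large $n$, her utility is at most
\begin{equation}\label{eq:observer}
\eta+(q+\eta)(p+\eta)+O(\sigma)\ \le\ pq+4\eta .
\end{equation}
In the first instance she can obtain at least $\rho$ by delegating to a loner in $Q$. Thus $pq+4\eta\ge\rho^2>\frac1{16}$. As $\eta<\frac1{128}$, this gives $p\ge\frac1{32}$, and so $q\le\frac{31}{32}$.

\smallskip\noindent\emph{Step 4: The value of the chain.}
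In the second instance, let $o$ delegate to an agent of $L_1$. Imagine first that the action and leg of each agent in $L_1\cup\dots\cup L_\ell$ are sampled from a separate, independent copy of the game. With probability at least $p(1+q+\dots+q^{\ell-1})$, the vote of $o$ then travels along successful legs to one of these agents who votes. A route that repeats no agent has the same probability in the real game, namely the product of the probabilities of its actions.

A repetition requires two successful legs, from different layers, to pass through the same agent $v\notin W$. The target sets of these legs are disjoint. So, by (ii), one of the targets contains no agent reached by $(v,\emptyset)$. Conditional on passing through $v$, the corresponding leg succeeds with probability at most $R\sigma$. The other leg is independent of it. Each leg has expected length less than $5$, so summing over $v$ and over the $O(1)$ pairs of legs bounds the probability of a repetition by $O(\sigma)$.

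For large $n$, the deviation therefore earns at least
$$\frac{p\,(1-q^\ell)}{1-q}-O(\sigma)\ \ge\ \frac p{1-q}-2\eta .$$
Comparing with~\eqref{eq:observer} gives $pq+6\eta\ge\rho p/(1-q)$. Hence
$$\rho\ \le\ q(1-q)+\frac{6\eta}p\ \le\ \frac14+192\eta,$$
contradicting the choice of $\eta$.

\smallskip
(b) Let $x_1(s)$ be the probability that agent $1$ votes when her only nonzero utility is $u_{12}=s$. Define $x_2(s)$ symmetrically. Choose positive numbers $s_t$ with $s_{t+1}/s_t\to0$ such that $x_1(s_t)$ and $x_2(s_t)$ converge, say to $\alpha$ and $\beta$. The product of $(1-\alpha)\beta$ and $(1-\beta)\alpha$ is at most $\frac1{16}$, so by symmetry we may assume $(1-\alpha)\beta\le\frac14$.

Take $u_{12}=s_t$ and $u_{21}=s_{t+1}$, with all other utilities zero. Then $\Opt\ge s_t$, while the welfare is at most $s_t(1-x_1(s_t))x_2(s_{t+1})+s_{t+1}$. For large $t$ the ratio is less than $\frac14+\gamma$. \qed
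\end{proof}

Part (a) depends on the agents being unable to see the chain. If everybody announces whom they trust most, the narcissistic-avaricious algorithm can be improved.

\begin{prop}\label{prop:beat}
Suppose each agent announces the other agent she values most. Then the agents can compute, in polynomial time, a $\frac{17}{24}$-Nash equilibrium with welfare at least $\frac14\cdot\Opt$.
\end{prop}
\begin{proof}
Let $\y$ be the profile in which each agent votes with probability $\frac12$, delegates to the agent she announced with probability $\frac14$, and otherwise abstains. Each agent $i$ finds her best delegation against $\y$ by following the announced paths. Let $\x$ be obtained from $\y$ by replacing each abstention with this delegation.

Fix $i$, let $M=\max_{j\ne i}u_{ij}$, and let $v$ be the value of her best delegation against $\y$. Then $\frac12M\le v\le\frac23M$, since $\sum_{t\ge0}\frac12\cdot4^{-t}=\frac23$. Under $\y$, a delegated vote meets an abstention with probability at most $\sum_{t\ge1}4^{-t}=\frac13$. So no delegation earns more than $v+\frac13M$ against $\x$.

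Replacing abstentions cannot decrease the value of a delegation. Hence her utility at $\x$ is at least
$$\tfrac12u_{ii}+\tfrac18M+\tfrac14v .$$
As $v\le\frac23M$, this is at least $\frac7{24}\max\{u_{ii},\,v+\frac13M\}$. As $v\ge\frac12M$, it is also at least $\frac14M_i$. These are the two required guarantees. \qed
\end{proof}

All our impossibility results concern information, and they say nothing about the running time of an algorithm that sees every utility. One question about information remains open. For independent priors and $\epsilon>\frac12$, Theorems~\ref{thm:exist} and~\ref{thm:talk} place the price of stability between $\Phi(\epsilon)$ and $\frac\epsilon2$. Is correlation needed in Theorem~\ref{thm:tight} in this range?

\end{document}
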